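\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}

\title{\Large\bf On the unbiased estimator of the Gamma shape parameter: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider $n$ independent observations from a Gamma distribution whose shape
$\alpha$ and rate $\lambda$ are unknown. Papadatos (2022) proved that $\alpha$
can be estimated without bias precisely when $n\geq4$, found its
{\it uniformly minimum variance unbiased estimator} (UMVUE), and showed that
the variance is finite precisely when $n\geq6$. We give a short proof of the
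whole theorem. An auxiliary integer-valued random variable reduces both the
unbiasedness and the variance criterion to the first two moments of the odds
of a Beta variable. Nonexistence for $n\leq3$ follows by letting
$\alpha\to\infty$.
\end{abstract}

{\footnotesize
\noindent{\it MSC}: Primary 62F10; Secondary 62E15.

\noindent{\it Key words and phrases}: Gamma distribution; shape parameter;
unbiased estimation; Beta mixture; Rao--Blackwell theorem.\par}

\section{Introduction}
\label{sec.1}

Let $\mathcal{G}(\alpha,\lambda)$ denote the Gamma distribution with shape
$\alpha>0$ and rate $\lambda>0$, whose density is
\[
f(x)=\frac{\lambda^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\lambda x},
\qquad x>0.
\]
When both parameters are unknown, two observations suffice for estimating
$1/\alpha$ without bias; see Ye and Chen (2017) and, for the reciprocal of the
natural parameter in one-parameter exponential families, Bhagwat and Marchand
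(2025). The problem for $\alpha$ itself was solved by Papadatos (2022,
Theorem 2.1): an unbiased estimator requires four observations, and one with
finite variance requires six. The UMVUE is expressed through a power series
that appears in the density of the ratio of the geometric to the arithmetic
mean. That density goes back to Glaser (1976), Nandi (1980), and Tang and Gupta
(1984); see also the exposition of Dunkl (2013).

The original proof, which is the only one we know of, has four stages. A lemma
and two propositions remove the nuisance parameter. Laplace inversion, in the
tradition of Washio {\it et al.}\ (1956), then gives an integral equation, which
identifies the estimator and excludes $n=2$ and $n=3$ in turn. Unbiasedness is
checked by summing a double series with Gauss's hypergeometric formula and an
auxiliary density. Finally, the variance is controlled by endpoint estimates,
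including a growth bound for the derivative of the power series near its
singularity.

In Section \ref{sec.2} we use only the signs of the coefficients of the series.
They make the density a mixture of Beta densities. If the mixing index were
observed, there would be an elementary unbiased estimator of $\alpha$, and the
UMVUE is its conditional expectation. Unbiasedness then follows from the tower
property, and finiteness of the variance from Jensen's inequality. For $n\leq3$
we obtain a contradiction by dominated convergence, without identifying a
candidate estimator. Thus the continuity arguments, the integral equation, the
hypergeometric summation and the growth bound are all avoided. No result of
Papadatos (2022) is assumed; the ideas taken from that paper and from elsewhere
are listed in Remark \ref{rem.credit}.

\section{Unbiased estimation of the shape parameter}
\label{sec.2}

For independent $\mathcal{G}(\alpha,\lambda)$ variables $X_1,\ldots,X_n$,
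$n\geq2$, put
\[
X=\sum_{i=1}^n X_i,\qquad
Y=\frac{\prod_{i=1}^n X_i}{(X/n)^n},\qquad
c=\frac{n-3}{2}.
\]
We use the following textbook facts; cf.\ Lehmann and Casella (1998,
Section 1.6). The pair $(X,Y)$ is complete and sufficient. The sum $X$ is
$\mathcal{G}(n\alpha,\lambda)$, so it is complete when $\alpha$ is fixed and
$\lambda$ ranges over an open interval. The law of $Y$ does not involve
$\lambda$, and $Y$ is independent of $X$ by Basu's theorem.

The power series in question is
\begin{equation}
\label{G}
G(y)=\sum_{m=0}^\infty d_m(1-y)^m,\qquad 0<y<1,
\end{equation}
with $d_m=\gamma_{n-1}(m)$. Here $\gamma_1(0)=1$, $\gamma_1(m)=0$ for $m\geq1$
and, writing $s_i=i(i+1)/(2n)$,
\begin{equation}
\label{rec}
\gamma_{i+1}(m)=\frac{\Gamma(m+s_i)}{\Gamma(m+s_{i+1})}
\sum_{k=0}^m\frac{\Gamma(m-k+(i+1)/n)}{(m-k)!}\,\gamma_i(k),
\qquad 1\leq i\leq n-2.
\end{equation}
In particular, $d_m\geq0$ for all $m$, and $d_0>0$.

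\begin{defi}
An estimator is {\it unbiased} for $\alpha$ if it is integrable with mean
$\alpha$ under every $(\alpha,\lambda)\in(0,\infty)^2$. Following Papadatos
(2022), we call it the UMVUE if it is also a Borel function of $(X,Y)$. By the
Rao--Blackwell and Lehmann--Scheff\'e theorems, such an estimator is a.s.\ unique
and has the least variance, possibly infinite, among unbiased estimators.
\end{defi}

The next lemma is the classical density formula mentioned in the Introduction.
The original proof quotes it from the literature; we derive it to keep the
note self-contained.

\begin{lem}
\label{lem.density}
The series (\ref{G}) converges on $(0,1)$, and $Y$ has density
\begin{equation}
\label{fY}
f_Y(y;\alpha)=K(\alpha)\,y^{\alpha-1}(1-y)^{c}\,G(y),\qquad 0<y<1,
\end{equation}
where $K(\alpha)>0$ is a normalizing constant.
\end{lem}

\begin{proof}
Write $(a)_k=a(a+1)\cdots(a+k-1)$. Taking $k$-th moments in
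$\prod_i X_i=(X/n)^nY$, and grouping the factors of $(n\alpha)_{nk}$ modulo $n$,
we get
\[
\E Y^k=\frac{n^{nk}\,(\alpha)_k^{\,n}}{(n\alpha)_{nk}}
=\prod_{i=1}^{n-1}\frac{(\alpha)_k}{(\alpha+i/n)_k},\qquad k=1,2,\ldots.
\]
Moments determine a law on $[0,1]$, so $Y$ has the law of $B_1\cdots B_{n-1}$,
with independent $B_i\sim\mathrm{Beta}(\alpha,i/n)$. We claim that the density
of $B_1\cdots B_i$ is proportional to $y^{\alpha-1}h_i(y)$, where
$h_i(y)=\sum_m\gamma_i(m)(1-y)^{m+s_i-1}$. This is clear for $i=1$. If it holds
for $i$, then, with $r=(i+1)/n=s_{i+1}-s_i$, the density of $B_1\cdots B_{i+1}$
is proportional to
\[
y^{\alpha-1}\int_y^1 h_i(t)\,t^{-r}(t-y)^{r-1}\ud t.
\]
Expand $t^{-r}=\sum_j\frac{\Gamma(j+r)}{\Gamma(r)\,j!}(1-t)^j$ and integrate the
nonnegative terms by means of
\[
\int_y^1(1-t)^{m+s_i-1}(t-y)^{r-1}\ud t
=\frac{\Gamma(m+s_i)\Gamma(r)}{\Gamma(m+s_{i+1})}(1-y)^{m+s_{i+1}-1}.
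\]
By (\ref{rec}), the result is $y^{\alpha-1}h_{i+1}(y)$. This proves the claim,
and (\ref{fY}) follows because $s_{n-1}-1=c$. Since a density is finite a.e.\
and $G$ is monotone, $G$ is finite throughout $(0,1)$.
\end{proof}

\begin{theo}[Papadatos, 2022]
\label{theo.main}
\mbox{}
\begin{enumerate}
\item[(a)] If $n\geq4$, the UMVUE of $\alpha$ is
\[
u_0(Y)=\frac{n-3}{2}\,\frac{Y}{1-Y}-\frac{Y\,G'(Y)}{G(Y)}.
\]
\item[(b)] For every $(\alpha,\lambda)$, the variance of $u_0(Y)$ is finite when
$n\geq6$ and infinite when $n=4,5$.
\item[(c)] If $n=2$ or $n=3$, then $\alpha$ has no unbiased estimator.
\end{enumerate}
\end{theo}

\begin{proof}
Let $n\geq4$, so that $c>0$. Given $Y=y$, draw an integer $M\geq0$ with
probabilities $d_m(1-y)^m/G(y)$, $m=0,1,\ldots$, and set
\[
W=(M+c)\,\frac{Y}{1-Y}>0.
\]
Differentiating (\ref{G}) gives $\E(M\mid Y)=-(1-Y)G'(Y)/G(Y)$, that is,
\begin{equation}
\label{key}
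u_0(Y)=\E(W\mid Y).
\end{equation}
By (\ref{fY}), the pair $(M,Y)$ has joint density
$K(\alpha)\,d_m\,y^{\alpha-1}(1-y)^{m+c}$. Hence, given $M=m$, the variable $Y$
is $\mathrm{Beta}(\alpha,b+1)$ with $b=m+c>0$, and the Beta integral yields
\begin{equation}
\label{moments}
\E(W\mid M=m)=\alpha,\qquad
\E(W^2\mid M=m)=
\begin{cases}
\alpha(\alpha+1)\,b/(b-1), & b>1,\\
\infty, & b\leq1.
\end{cases}
\end{equation}

(a) By (\ref{key}) and (\ref{moments}), $\E u_0(Y)=\E W=\alpha$. Being a
function of $(X,Y)$, this estimator is the UMVUE.

(b) If $n\geq6$, then $b\geq c>1$, and Jensen's inequality gives
\[
\E u_0(Y)^2\leq\E W^2\leq\alpha(\alpha+1)\frac{c}{c-1}<\infty.
\]
If $n=4$ or $5$, then $c\leq1$. The event $\{M=0\}$ has positive probability
because $d_0>0$, and on this event $u_0(Y)\geq cY/(1-Y)=W$. Therefore
\[
\E u_0(Y)^2\geq\PP(M=0)\,\E(W^2\mid M=0)=\infty.
\]

(c) An estimator may ignore an observation, so it is enough to treat $n=3$,
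where $c=0$. Suppose that an unbiased estimator exists. By sufficiency we may
take it to be a Borel function $u(X,Y)$. Fix $\alpha$. By independence and
Fubini's theorem, the integral
\[
\phi_\alpha(x)=\int_0^1u(x,y)f_Y(y;\alpha)\ud y
\]
converges absolutely for almost every $x>0$, and $\E\phi_\alpha(X)=\alpha$ for
every $\lambda$. Completeness of $X$ gives $\phi_\alpha=\alpha$ a.e. Discarding
countably many null sets, we find an $x_0$ such that $\phi_\alpha(x_0)$
converges absolutely and equals $\alpha$ for all $\alpha=1,2,\ldots$. For these
$\alpha$, since $G\geq d_0$,
\begin{equation}
\label{contra}
\int_0^1y^{\alpha-1}u(x_0,y)G(y)\ud y
=\frac{\alpha}{K(\alpha)}
=\alpha\int_0^1y^{\alpha-1}G(y)\ud y\geq d_0>0.
\end{equation}
The case $\alpha=1$ shows that $u(x_0,\cdot)G$ is integrable. By dominated
convergence, the left-hand side of (\ref{contra}) tends to $0$ as
$\alpha\to\infty$, a contradiction.
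\end{proof}

\begin{rem}[Two extensions]
(a) Let $n\geq4$ and $p\geq1$. Then $\E u_0(Y)^p<\infty$ if and only if
$n>2p+1$. Indeed,
\[
\E(W^p\mid M=m)=\frac{\Gamma(\alpha+p)}{\Gamma(\alpha)}\cdot
\frac{b^p\,\Gamma(b+1-p)}{\Gamma(b+1)}
\]
for $p<b+1$, and this moment is infinite otherwise. The last factor tends to $1$
as $b\to\infty$. Hence the conditional moments are bounded in $m$ if $p<c+1$,
while the one with $m=0$ is infinite if $p\geq c+1$. The proof of
Theorem \ref{theo.main}(b) now applies with $p$ in place of $2$.

(b) For $n=2,3$, no estimator is unbiased for $\alpha$ even on a nonempty open
rectangle $I\times J$ of parameter values. In the proof of
Theorem \ref{theo.main}(c), choose $x_0$ so as to serve all rational
$\alpha\in I$, and let $\alpha_0$ be one of them. Both integrals in
(\ref{contra}) are Laplace transforms, in the variable $-\log y$, that converge
absolutely at $\alpha_0$. They are therefore analytic for $\alpha>\alpha_0$. Thus
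(\ref{contra}) holds for all $\alpha>\alpha_0$, and the contradiction follows
with the dominating function $y^{\alpha_0-1}|u(x_0,y)|G(y)$.
\end{rem}

\begin{rem}[Origin of the ideas]
\label{rem.credit}
Three devices are already present in Papadatos (2022): termwise Beta
integration of the series, the bound $u_0(y)\geq cy/(1-y)$ for $n=4,5$, and the
choice of a single $x_0$ outside countably many null sets, which is made in the
proof of Proposition 2.2 there. The function $u_0$ is the logarithmic derivative
of $(1-y)^cG(y)$ with respect to $-\log y$. That such a derivative is unbiased
for a natural parameter, under suitable boundary conditions, is classical; cf.\
Hudson (1978). Seen in this way, (\ref{key}) is an instance of the familiar
rule that the score of a mixture is the conditional mean of the complete-data
score (see, e.g., Louis, 1982), and our use of Jensen's inequality is the usual
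proof that Fisher information is convex. The contribution of this note is the
application of that rule to the index of the series (\ref{G}), together with
the limit argument in (\ref{contra}).
\end{rem}

\begin{thebibliography}{99}
\small

\bibitem{BM}
Bhagwat, P. and Marchand, \'E. (2025). Unbiased estimation in one-parameter
exponential families for the inverse of the natural parameter with extensions.
arXiv:2507.15077.

\bibitem{Du}
Dunkl, C.F. (2013). Products of Beta distributed random variables.
arXiv:1304.6671.

\bibitem{Gl}
Glaser, R.E. (1976). The ratio of the geometric mean to the arithmetic mean for
a random sample from a gamma distribution. {\it J. Amer. Statist. Assoc.}
{\bf 71}, 480--487.

\bibitem{Hu}
Hudson, H.M. (1978). A natural identity for exponential families with
applications in multiparameter estimation. {\it Ann. Statist.} {\bf 6},
473--484.

\bibitem{LC}
Lehmann, E.L. and Casella, G. (1998). {\it Theory of Point Estimation}, 2nd ed.
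Springer, New York.

\bibitem{Lo}
Louis, T.A. (1982). Finding the observed information matrix when using the EM
algorithm. {\it J. Roy. Statist. Soc. Ser. B} {\bf 44}, 226--233.

\bibitem{Na}
Nandi, S.B. (1980). On the exact distribution of a normalized ratio of the
weighted geometric mean to the unweighted arithmetic mean in samples from gamma
distributions. {\it J. Amer. Statist. Assoc.} {\bf 75}, 217--220.

\bibitem{Pa}
Papadatos, N. (2022). On point estimators for Gamma and Beta distributions.
arXiv:2205.10799.

\bibitem{TG}
Tang, J. and Gupta, A.K. (1984). On the distribution of the product of
independent beta random variables. {\it Statist. Probab. Lett.} {\bf 2},
165--168.

\bibitem{WMI}
Washio, Y., Morimoto, H. and Ikeda, N. (1956). Unbiased estimation based on
sufficient statistics. {\it Bull. Math. Statist.} {\bf 6}, 69--93.

\bibitem{YC}
Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution
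derived from likelihood equations. {\it Amer. Statist.} {\bf 71}, 177--181.

\end{thebibliography}

\end{document}
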